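# Transductive Confidence from Convexity Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Gammerman, Vovk and Vapnik showed that counting support vectors gives a valid measure of confidence in the classification of a new point. We give a simpler proof of their result. The original argument rests on the uniqueness of the solution of a quadratic optimization problem. Ours moves a solution along a line segment until the new point reaches the margin, and it needs neither uniqueness nor strict convexity. The proof covers all exchangeable data, allows repeated examples and training sets with only one class, and applies unchanged to the hinge loss.

## 1 THE PROBLEM

Let $z_i=(x_i,y_i)$, $i=1,\ldots,l+1$, be random examples with $x_i\in\mathbb{R}^n$ and $y_i\in\{-1,1\}$. The first $l$ of them form the training set, and of the last we see only $x_{l+1}$. We have to guess $y_{l+1}$ and say how far the guess can be trusted.

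Gammerman, Vovk and Vapnik [5] do this by trying both labels for the new point and counting support vectors (SVs) each time. Their main result, which is spread over Sections 2, 4 and 5 of [5], has two parts. The geometric part says that the new point is a support vector under at least one of the labels, and always under the label that the SV machine rejects. The probabilistic part says that a confident mistake amounts to a large win in a fair lottery.

The probabilistic part already has a very short proof by symmetry (see Vovk [8], Proposition 1), and we keep that argument. Our simplification is in the geometric part. Its usual proof, familiar from Vapnik's leave-one-out bound [7], goes through the fact that deleting an example which is not a support vector leaves the machine unchanged. For this the machine must be determined by the data. Thus [5] first proves a uniqueness lemma, with a separate case analysis for the threshold. In later work on related guarantees, Campi and Garatti ([4], Assumption 2) impose a convex tie-breaking rule, and Calafiore ([3], Lemma 3) takes stability under deletion as a hypothesis. We shall see that this step can be dropped.

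## 2 PREDICTIONS AND THEIR INCERTITUDES

This section states the result, which is proved in Sections 3 and 4.

The *margin* of an example $(x,y)$ under an affine function $f(x)=(w\cdot x)+b$ is $yf(x)$. A *solution* for a sample $z_1,\ldots,z_m$ is an affine function minimizing the convex cost

$$\Phi(f)=\frac12(w\cdot w)+C\sum_{i=1}^m\bigl(1-y_if(x_i)\bigr)_+^2, \tag{1}$$

where $C>0$ is fixed and $s_+=\max(s,0)$. This is problem (3)–(5) of [5] with each slack variable set to its best value, $\xi_i=(1-y_if(x_i))_+$. The constraint $y_if(x_i)\ge1-\xi_i$ of that problem is then an equality exactly when the margin of $z_i$ is at most 1.

Solutions exist. If both labels occur, a bound on the continuous function $\Phi$ bounds $w$, and then a positive example bounds $b$ from below and a negative one from above. Otherwise one of the constants $\pm1$ has cost 0.

Call $z_i$ a *support vector* if its margin is at most 1 under some solution. When there is just one solution, which is the only case considered in [5], this is the definition used there.

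The *$y$-picture* is the sample $z_1,\ldots,z_l,(x_{l+1},y)$. Write $\mathrm{SV}(y)$ for the set of indices of its support vectors, and put

$$\mu_y=\begin{cases}\dfrac{\#\mathrm{SV}(y)}{l+1}, & \text{if } l+1\in\mathrm{SV}(y),\\[2mm] \infty, & \text{otherwise.}\end{cases}$$

The *incertitude* of a prediction $\hat y$ is $\mu=\mu_{-\hat y}$, and its *confidence* is $1-\mu$. The *transductive algorithm* predicts the label $y$ with the larger $\mu_y$. The *SV machine* predicts the sign of $f(x_{l+1})$, where $f$ is a solution for the training set. In case of a tie, either label may be predicted.

**Theorem 1**

*(a) If $f$ is a solution for the training set and $yf(x_{l+1})\le1$, then $l+1\in\mathrm{SV}(y)$. Hence the new point is a support vector in at least one picture, and both the SV machine and the transductive algorithm always have incertitude $\#\mathrm{SV}(-\hat y)/(l+1)$.*

*(b) Let $p=1/\mu_{y_{l+1}}$, with $1/\infty=0$. If $z_1,\ldots,z_{l+1}$ are exchangeable (for instance, i.i.d.), then $\mathbf{E}\,p=1$. For any measurable prediction algorithm, $p=1/\mu$ whenever the prediction is wrong, and*

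$$\mathbf{P}\{\mu\le\epsilon\ \&\ \hat y\ne y_{l+1}\}\le\epsilon\qquad\text{for all }\epsilon>0. \tag{2}$$

In the language of [5], $p$ is a *measure of impossibility*: it is the prize paid on a £1 ticket in a fair lottery. Such functions are now called e-variables [8].

## 3 SLIDING TO THE MARGIN

The following lemma contains all the geometry we need.

**Lemma 1** *Divide a sample into old examples (possibly none) and new examples, and let $f$ be a solution for the old ones. If some new example has margin at most 1 under $f$, then some new example is a support vector of the whole sample.*

**Proof** Let $\Phi_0$ be the cost for the old examples, $\Phi$ the cost for the whole sample, and $g$ a minimizer of $\Phi$. If some new example has margin at most 1 under $g$, we are done. Otherwise, by continuity, the smallest margin of a new example is exactly 1 at some point $h$ of the segment from $g$ to $f$. The new examples cost nothing at $g$ or at $h$. Since $\Phi_0$ is convex and is minimized at $f$,

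$$\Phi(h)=\Phi_0(h)\le\Phi_0(g)=\Phi(g).$$

So $h$ is also a solution, and under it a new example has margin 1. □

**Proof of Theorem 1(a)** The first assertion is Lemma 1 with $(x_{l+1},y)$ as the only new example. The label $y$ rejected by the SV machine has $yf(x_{l+1})\le0$, so $l+1\in\mathrm{SV}(y)$ and the incertitude $\mu_y$ is finite. The incertitude $\min(\mu_{-1},\mu_1)$ of the transductive algorithm is then finite too. □

**Remark 1** The segment argument is borrowed from incremental linear programming. There it shows that an optimum cut off by a new constraint is replaced by one on the boundary of that constraint; see Seidel [6] and de Berg et al. ([1], Chapter 4). What we add is the observation that it makes uniqueness unnecessary for the result of [5].

## 4 THE MEASURE OF IMPOSSIBILITY

It remains to apply the symmetry argument of [5] and [8].

**Proof of Theorem 1(b)** Let $S$ be the set of indices of the support vectors of $z_1,\ldots,z_{l+1}$. It is non-empty, by Lemma 1 with all examples new and $f=0$. The variables

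$$p_i=\frac{l+1}{\#S}\,\mathbf{1}\{i\in S\},\qquad i=1,\ldots,l+1,$$

sum to $l+1$. Reordering the examples does not change the cost (1), so it merely reorders the $p_i$. By exchangeability they all have the same expectation, which must be 1. The $y_{l+1}$-picture is the true sample, so $p=p_{l+1}$ and $\mathbf{E}\,p=1$.

If the prediction is wrong, then $y_{l+1}=-\hat y$, and so $p=1/\mu$. The event in (2) therefore implies $p\ge1/\epsilon$, which has probability at most $\epsilon$ by Markov's inequality. □

**Remark 2** The variables $p_i$ are measurable. For fixed labels, the tuples $(x_1,\ldots,x_{l+1},w,b)$ such that $y_if(x_i)\le1$ and $\Phi(f)\le\Phi(g)$ for all affine $g$ form a closed set. The event $\{i\in S\}$ is its projection, and hence a countable union of compact sets.

**Remark 3** Applying (b) to a uniformly random ordering of a fixed sample shows that $p$ has average 1 over all orderings. This is what [5] asks of a *permutation* measure of impossibility, apart from the convention that $p=\infty$ when an example is repeated. We do not need that convention. For i.i.d. examples from a continuous distribution, the points $x_i$ are almost surely distinct and it affects neither picture.

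## 5 UNIQUENESS AND THE BORDERLAND

Theorem 1 is now proved. For completeness we also establish the uniqueness lemma of [5], which was not used above. It confirms that the two definitions of a support vector agree on every sample allowed there. As in [5] we consider the midpoint of two solutions, but no division into cases is needed.

**Proposition 1** *A sample in which both labels occur has only one solution.*

**Proof** Suppose $f\ne g$ are solutions. Then $\Phi$ is constant on the segment between them, so each of its convex terms is affine there. For the term $\frac12(w\cdot w)$ this means that $f$ and $g$ have the same $w$. They thus differ by a non-zero constant, and along the segment each margin runs over an interval of positive length. The function $(1-s)_+^2$ is affine on such an interval only if the interval lies in $[1,\infty)$. Hence all margins under $h=(f+g)/2$ exceed 1, and $w\ne0$ because both labels occur. But then $\Phi(\lambda h)=\lambda^2\Phi(h)<\Phi(h)$ for $\lambda$ slightly below 1, a contradiction. □

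This also gives a converse to Theorem 1(a). Let the training set contain both labels and have solution $f$. If $yf(x_{l+1})>1$, the new example costs nothing at $f$, so $f$ is the solution for the $y$-picture and $l+1\notin\mathrm{SV}(y)$. The new point is therefore a support vector in both pictures exactly when $|f(x_{l+1})|\le1$, the region called the borderland in Section 6 of [5]. Outside this region the two algorithms agree.

## 6 DISCUSSION

### 6.1 WHAT HAS BEEN SAVED

Written out in full, the geometric argument of [5] has four steps:

1. The vector $w$ and the slacks are unique, by strict convexity.
2. The threshold $b$ is unique, by separate arguments for non-zero and zero slacks.
3. A solution under which the new point is not a support vector also solves the training problem, by convexity.
4. If this happened in both pictures, uniqueness for the training problem would make the two solutions equal, although they have opposite signs at the new point.

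Lemma 1 takes about as much work as step 3, which is implicit in [5], and it replaces all four steps. It also supplies two facts that are used there without proof: that support vectors exist, and that $l+1\in\mathrm{SV}(-\hat y)$ for the SV machine. The original proof is not long, so the saving lies mainly in the number of ingredients. We claim no new idea in the probabilistic part.

### 6.2 OTHER COST FUNCTIONS

Lemma 1 uses only that the cost is convex, that its minimum is attained, and that examples with margin at least 1 cost nothing. Theorem 1 and its proof therefore hold word for word when the exponent 2 in (1) is replaced by $1+\delta$ with any $\delta\ge0$. Section 7 of [5] proposes these costs, but requires $\delta>0$ for its arguments to apply.

For the hinge loss, $\delta=0$, uniqueness can fail (Burges and Crisp [2]), and the words "under some solution" in our definition then matter. Take $n=1$, $C=1/8$ and the training examples $(-1,-1)$ and $(1,1)$. The cost is at least $w^2/2+(1-w)/4$, with equality exactly when $|b|\le1-w$. The solutions are therefore

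$$f(x)=x/4+b,\qquad |b|\le3/4.$$

The one with $b=-3/4$ predicts $-1$ at $x_3=2$. The solutions for the 1-picture are those with $1/2\le b\le3/4$, and the new example has margin at most 1 only when $b=1/2$. So Theorem 1(a) would be false if support vectors were read off an arbitrary solution. The solution with $b=1/2$ is the one that the proof of Lemma 1 finds.
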